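# Which Dictionaries Have a Singular Value Decomposition? A Classification of Spectral Gauge Functions

Claude

*Autonomous unpublished manuscript*

***Abstract*—Low-rank regularization rests on one property of matrices. A single orthogonal expansion, the singular value decomposition (SVD), is the cheapest expansion into rank-one atoms for every concave cost on the coefficients. We determine all dictionaries of atoms that behave in this way. We assume only that each vector lies in the span of orthonormal atoms on which the convex gauge is the $l_1$-norm. Every such dictionary is an orthogonal union of members of an explicit list: ten families of matrices, three exceptional dictionaries, dictionaries built from Clifford systems, and duals of those of rank two. For all of them, every concave gauge and its proximal map are computed from singular values. Among smooth dictionaries, the same list is characterized by an Eckart–Young property. As an application, we prove that an orthogonally invariant SVD of tensors whose atoms include the rank-one tensors must be the matrix SVD of a flattening, provided that every mode has dimension at least three.**

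***Index Terms*—Gauge function, spectral regularization, singular value decomposition, tensor recovery, isoparametric submanifold.**

## I. Introduction

Many recovery problems seek a vector that is a short combination of atoms from a dictionary $\mathcal A$. Sparse vectors, low-rank matrices and low-rank tensors are the usual examples. A natural regularizer is the gauge

$$G_g(x)=\inf\Big\{\sum_j g(|\lambda_j|):\ x=\sum_j\lambda_jb_j,\ b_j\in\mathcal A\Big\},\tag{1}$$

where the sums are finite. The choice $g(t)=t$ gives the atomic norm $\|x\|_{\mathcal A}$ [2]. Concave choices such as $t^p$, $\log(1+t/\epsilon)$ and $\mathbf 1_{t>0}$ follow the number of atoms more closely, but they make (1) a non-convex problem.

Jia, Feng, Wang and Zhang [1] studied (1) for rank-one matrices. Their Theorem 2 shows that the SVD attains the infimum when $g$ is concave and increasing and $g(e^t)$ is convex. Their recovery models are built on this identity, and they point out that non-convex gauges have received little study.

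That theorem fixes the atoms and varies $g$. We ask for which atoms such a theorem can hold. The answer tells us how far spectral regularization extends beyond matrices. In particular, it tells us whether tensors have an SVD that has been overlooked. Our contributions are as follows.

First, we classify the dictionaries whose convex gauge can be orthogonally diagonalized (Theorem 1). We assume no symmetry, smoothness or algebraic structure.

Second, we show that this property of the convex gauge implies the identity of [1] for every concave $g$. It also implies the Eckart–Young theorem and the thresholding formula (Theorem 2).

Third, we prove converses to the identity of [1] and to the Eckart–Young theorem for smooth dictionaries (Theorem 3).

Fourth, we determine the orthogonally invariant SVDs of tensors of every order (Theorem 4).

The main step is to show that the gauge condition forces the level sets of the singular values to be smooth isoparametric submanifolds. We then apply the published classification of those submanifolds.

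**Notations:** $E$ is a finite-dimensional real Euclidean space. A *dictionary* is a compact set $\mathcal A=-\mathcal A$ of unit vectors that spans $E$. The dual norm is $\|y\|_{\mathcal A}^*=\max_{a\in\mathcal A}\langle y,a\rangle$. A *cost* is a concave nondecreasing function $g$ on $[0,\infty)$ with $g(0)=0$.

For $\gamma\in\mathbb R^r$, the vector $\hat\gamma$ lists the $|\gamma_i|$ in nonincreasing order. The *roots* are the unit vectors $e_i$ and $(e_i\pm e_j)/\sqrt2$, $i<j$. Their orthogonal hyperplanes are the *mirrors*, and a vector on no mirror is *regular*. A *chamber* is the image of $\{\gamma:\gamma=\hat\gamma\}$ under a signed permutation.

## II. Related Work

### A. Gauge Functions and Abstract Singular Values

For matrices, the identity of [1] holds for all costs by Rotfel'd's inequality [3]. Lewis [4] extended the convex analysis of singular values to group-invariant settings, which are closely tied to the polar representations classified by Dadok [5]. Positive Jordan triple systems also have singular values, and they account for the examples in Table I below [6]. Barnum and Hilgert [7] characterized state spaces of Jordan algebras by spectrality together with strong symmetry. Each of these theories starts from a group or an algebraic identity.

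Gowda [8] takes von Neumann's trace inequality as an axiom, and Derksen [9] defines singular values for pairs of dual norms. Neither work classifies the resulting systems. For tensors, particular forms of the Eckart–Young theorem are known to fail [10], [11], while transform-based decompositions satisfy one [12]. Those results fix the notion of decomposition in advance. In our problem the dictionary is the unknown.

### B. Isoparametric Submanifolds

A compact connected smooth submanifold $M\subset E$ is *isoparametric* if its normal bundle is flat and the shape operator of each parallel normal field has constant eigenvalues. On each common eigenspace, the shape operator of a normal vector $\xi$ is multiplication by $\langle n,\xi\rangle$ for some normal vector $n$, called a *curvature normal*.

A *Clifford system* consists of symmetric operators $P_0,\dots,P_m$ on $E$ with $P_i^2=I$ and $P_iP_j=-P_jP_i$ for $i\ne j$. We put $q(x)=(\langle P_ix,x\rangle)_{i=0}^m$.

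We use the following known results. Let $M$ be isoparametric and contained in a sphere centered at the origin.

**Fact 1** (Terng [13]). *The reflections of a normal space in the hyperplanes orthogonal to the curvature normals permute these hyperplanes and generate a finite group $W$. Each $W$-invariant polynomial on the normal space extends to a polynomial on $E$ that is constant on the image of every parallel normal field. There are orthogonal splittings*
$$E=E_0\oplus E_1\oplus\dots\oplus E_s,\qquad M=\{x_0\}\times M_1\times\dots\times M_s.$$
*Here $E_0$ is the fixed space of $W$, each $M_j\subset E_j$ is isoparametric, and the normal spaces of the $M_j$ carry the irreducible factors of $W$.*

**Fact 2.** *A factor $M_j$ of codimension one is a round sphere. A factor of type $A_2$ (Cartan [14]) or of codimension at least three (Thorbergsson [15]) is a principal $K$-orbit in $\mathfrak p$, for a Cartan decomposition $\mathfrak k\oplus\mathfrak p$ of a noncompact simple real Lie algebra. Its reflection group is the Weyl group, and the images of its parallel normal fields are the $K$-orbits.*

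**Fact 3** ([16]–[19]). *A factor of type $B_2$ is an isoparametric hypersurface of a sphere with four principal curvatures. Each normal great circle meets its two focal manifolds alternately, at intervals of $\pi/4$. The factor is either a principal orbit for $\mathfrak{so}(5,\mathbb C)$ or $\mathfrak{so}^*(10)$, or a level set of $\|q\|$ for a Clifford system. In the last case, the focal manifolds in the unit sphere are $\{\|q\|=1\}$ and $\{q=0\}$.*

For smooth foliations, the link between flat sections and isoparametric leaves is classical. Equidistant decompositions need not be smooth, however [20], so we must prove regularity. Our use of nearest points for this purpose follows ideas from that literature.

## III. Spectral Dictionaries

### A. Definition and Examples

**Definition 1.** *An orthonormal tuple of atoms $(a_1,\dots,a_k)$ is a* frame *if*
$$\Big\|\sum_i\gamma_ia_i\Big\|_{\mathcal A}=\sum_i|\gamma_i|\quad\text{for all }\gamma\in\mathbb R^k.\tag{2}$$
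*The dictionary is* spectral *if every vector lies in the span of some frame. Its* rank *$r$ is the largest length of a frame.*

We identify a frame of length $r$, called a *full frame*, with the isometry $\Lambda:\mathbb R^r\to E$ given by $\Lambda e_i=a_i$. For matrices, $\Lambda\gamma=U\operatorname{diag}(\gamma)V^T$. Lemma 1 in the appendix shows that every $x$ has the form $\Lambda\gamma$ and that $\sigma(x):=\hat\gamma$ depends only on $x$.

By duality, orthonormal atoms form a frame whenever
$$\|\pm a_1\pm\dots\pm a_k\|_{\mathcal A}^*\le1\quad\text{for all signs}.\tag{3}$$

**Example 1** (Matrix and exceptional dictionaries). Table I lists ten matrix families and three exceptional dictionaries. The field $\mathbb F$ is $\mathbb R$, $\mathbb C$ or the quaternions $\mathbb H$, and $\mathbb O$ denotes the octonions. All atoms have unit Frobenius norm.

**TABLE I**

| Space | Atoms | Rank | Lie algebra | Weyl group |
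|---|---|---|---|---|
| $\mathbb F^{k\times n}$, $k\le n$ | rank one | $k$ | $\mathfrak{so}(k,n)$, $\mathfrak{su}(k,n)$, $\mathfrak{sp}(k,n)$ | $B_k$; $D_k$ if real and square |
| Hermitian $k\times k$ over $\mathbb F$ | rank one | $k$ | $\mathfrak{gl}(k,\mathbb F)$ | $A_{k-1}$ |
| Skew-symmetric $n\times n$ over $\mathbb R$ or $\mathbb C$ | rank two | $k=\lfloor n/2\rfloor$ | $\mathfrak{so}(n,\mathbb C)$, $\mathfrak{so}^*(2n)$ | $B_k$; $D_k$ if real and $n$ is even |
| Symmetric $k\times k$ over $\mathbb C$ | rank one | $k$ | $\mathfrak{sp}(k,\mathbb R)$ | $B_k$ |
| Skew-Hermitian $k\times k$ over $\mathbb H$ | rank one | $k$ | $\mathfrak{sp}(k,\mathbb C)$ | $B_k$ |
| Hermitian $3\times3$ over $\mathbb O$ | $\pm$ primitive idempotents | 3 | $\mathfrak e_{6(-26)}\oplus\mathbb R$ | $A_2$ |
| Complexification of the preceding space | rank one | 3 | $\mathfrak e_{7(-25)}$ | $B_3$ |
| Traceless Hermitian $4\times4$ over $\mathbb H$ | eigenvalues $(\frac12,\frac12,-\frac12,-\frac12)$ | 3 | $\mathfrak{sl}(4,\mathbb H)$ | $A_3=D_3$ |

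In each case $E=\mathfrak p$ and $\mathcal A=K\cdot\{\pm a_i\}$, where $(a_i)$ is an orthonormal basis of a maximal abelian subspace $\mathfrak a$. The Weyl group acts on this basis by signed permutations, and $K\mathfrak a=E$ [21]. Kostant's theorem [22] says that the projection onto $\mathfrak a$ of an orbit through a point of $\mathfrak a$ is the convex hull of the Weyl orbit of that point. This gives (3), so these dictionaries are spectral.

**Example 2** (Clifford dictionaries). Fix a Clifford system with $m\ge0$. For each unit vector $c\in\mathbb R^{m+1}$, the operator $P_c=\sum c_iP_i$ is a symmetric involution. Let
$$\mathcal A=\{a:\|a\|=1,\ P_ca=a\text{ for some unit }c\}=\{a:\|a\|=\|q(a)\|=1\}.$$

Given $x$, choose a unit $c$ with $q(x)=\|q(x)\|c$. Split $x=\sigma_1a+\sigma_2b$ along the $+1$ and $-1$ eigenspaces of $P_c$. If $\sigma_2=0$, then $x$ is a multiple of an atom. Otherwise $q(a)=c$, $q(b)=-c$, and
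$$q(x)=(\sigma_1^2-\sigma_2^2)c+2\sigma_1\sigma_2w,\qquad w=(\langle P_ia,b\rangle)_i\perp c.$$
Hence $w=0$ and $q(a\pm b)=0$. The projection of $a\pm b$ onto either eigenspace of any $P_{c'}$ therefore has norm one, which gives (3). The dictionary is spectral, with
$$\sigma_{1,2}(x)^2=\tfrac12\big(\|x\|^2\pm\|q(x)\|\big).$$
For infinitely many Clifford systems, no group of isometries is transitive on a regular level set of $\sigma$ [17]. These SVDs do not come from any form of unitary invariance.

**Example 3** (Duals). The *dual* of a spectral dictionary of rank two is the set of vectors $(a+b)/\sqrt2$, where $(a,b)$ is a full frame. The pairs $(a\pm b)/\sqrt2$ satisfy (3) for the dual, by Lemma 1. So the dual is spectral. For instance, dualizing Example 2 with $m=0$ gives a product of two spheres of radius $1/\sqrt2$.

**Example 4** (Orthogonal unions). If $\mathcal A_j$ is spectral in $E_j$, then $\bigcup_j\mathcal A_j$ is spectral in $\bigoplus_jE_j$, because the atomic norms add. This construction gives sparse and group-sparse vectors. It also gives the block-diagonal matrices that underlie the decompositions of [12].

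### B. Classification and Non-Convex Gauges

Our main result is that there are no other examples.

**Theorem 1.** *A dictionary is spectral if and only if it is an orthogonal union of dictionaries, each isometric to one of the following:*

1. *a dictionary in Table I;*
2. *a Clifford dictionary;*
3. *the dual of a rank-two dictionary of one of these two kinds.*

*Proof.* See Appendix A-C. □

Definition 1 mentions only the convex gauge, but it determines all the concave ones.

**Theorem 2.** *Let $\mathcal A$ be spectral, let $x=\Lambda\gamma$ for a full frame $\Lambda$, and let $g$ be any cost.*

1. *$G_g(x)=\sum_ig(|\gamma_i|)$.*
2. *Keeping the $k$ entries of $\gamma$ of largest magnitude gives a nearest point to $x$ among all combinations of $k$ atoms.*
3. *If $\delta_i$ minimizes $\frac12(\gamma_i-t)^2+g(|t|)$ over $t\in\mathbb R$ for each $i$, then $\Lambda\delta$ minimizes $\frac12\|x-z\|^2+G_g(z)$ over $z\in E$.*

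*Proof.* See Appendix A-D. □

### C. Converses for Smooth Dictionaries

Condition (2) involves all signs of the coefficients. For smooth dictionaries, it is enough to know one good expansion of each vector. We call $\mathcal A$ *smooth* if it is a finite disjoint union of compact $C^2$ submanifolds without boundary. This includes finite dictionaries and finite unions of orbits of a compact group of isometries.

**Theorem 3.** *For a smooth dictionary, the following are equivalent.*

1. *The dictionary is one of those in Theorem 1.*
2. *Every $x$ has an expansion in orthonormal atoms that attains $G_g(x)$ for all costs $g$ at once.*
3. *Every $x$ has an expansion $\sum_i\sigma_ia_i$, with $\sigma_i>0$, that attains $\|x\|_{\mathcal A}$ and whose $k$th partial sum is, for each $k$, a nearest combination of $k$ atoms.*

*Proof.* See Appendix A-E. □

Smoothness cannot be omitted here. Let $C$ be any self-dual cone in dimension at least two, and take the unit vectors of $C\cup-C$ as atoms. Moreau's decomposition $x=x_+-x_-$ satisfies condition 3, but this dictionary has a boundary and is not on the list.

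## IV. Application to Tensor Recovery

Let $E=\mathbb R^{n_1}\otimes\dots\otimes\mathbb R^{n_d}$. A partition of the modes into sets $A$ and $B$ identifies $E$ with a space of matrices, called a *flattening*. We allow $B=\emptyset$, in which case every nonzero tensor has matrix rank one.

It is natural to require two things of a tensor SVD. It should not depend on the orthonormal bases chosen in the modes, and it should treat a rank-one tensor as a single term. We allow any further atoms.

**Theorem 4.** *Let $n_i\ge3$ for all $i$. Suppose that $\mathcal A$ is spectral, is invariant under $O(n_1)\times\dots\times O(n_d)$, and contains the unit rank-one tensors. Then $\mathcal A$ is the set of unit rank-one matrices of one fixed flattening.*

*Proof.* See Appendix A-F. □

Consequently, every gauge (1) obtained from such a dictionary is an ordinary spectral function of a single flattening. The dimension assumption is needed. Real $m\times n\times2$ tensors can be viewed as complex $m\times n$ matrices, and the complex rank-one matrices satisfy all the other hypotheses.

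## V. Conclusion

We classified the dictionaries whose convex gauge can be orthogonally diagonalized, and showed that they diagonalize every concave gauge as well. In rank at least three, the building blocks are the classical matrix spaces and three exceptions. In rank two, there are also families with no transitive symmetry group. For tensors, orthogonal invariance leaves only flattenings.

We have not classified dictionaries with simultaneously optimal expansions that are *not* orthogonal. The vertices of a regular hexagon show that such dictionaries exist.

## Appendix A: Proofs

### A. Singular Values of a Spectral Dictionary

In Sections A-A and A-B, the dictionary is spectral of rank $r$, and $\Lambda,\Lambda'$ denote full frames. The set of full frames is compact and is preserved by signed permutations of the atoms.

**Lemma 1.**

1. *$\|\Lambda^Tb\|_1\le1$ for every atom $b$.*
2. *Every $x$ lies in the range of a full frame.*
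3. *For all $\gamma,\delta\in\mathbb R^r$,*
$$\langle\Lambda\gamma,\Lambda'\delta\rangle\le\langle\hat\gamma,\hat\delta\rangle.\tag{4}$$

*Proof.* 1) Definition 1 gives $\|y\|_{\mathcal A}\le\sqrt r\|y\|$ for all $y$. Put $u=\Lambda\mathbf 1$, and choose $y$ with $\|y\|_{\mathcal A}^*=1$ and $\langle y,u\rangle=\|u\|_{\mathcal A}=r$. Then
$$\|y\|^2\le\|y\|_{\mathcal A}\le\sqrt r\|y\|,$$
so $\|y\|\le\sqrt r=\|u\|$. Equality in Cauchy–Schwarz gives $y=u$, and hence $\|u\|_{\mathcal A}^*=1$. Changing the signs in $\Lambda$ proves the claim.

2) The set $\mathcal U$ of all vectors $\Lambda\mathbf 1$ is compact and lies on a sphere centered at the origin. Let $u$ maximize $\langle x,\cdot\rangle$ on $\mathcal U$, and put $z=u+\epsilon x$ with $\epsilon>0$. Then $u$ is the only maximizer of $\langle z,\cdot\rangle$ on $\mathcal U$.

For small $\epsilon$ we have $\|z\|_{\mathcal A}>\sqrt{r-1}\,\|z\|$. So any frame whose span contains $z$ is full, and we can write $z=\Lambda\gamma$ with $\gamma\ge0$. By part 1,
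$$\langle z,\Lambda\mathbf 1\rangle=\|z\|_{\mathcal A}\ge\langle z,u\rangle.$$
Thus $u=\Lambda\mathbf 1$, and $x=(z-u)/\epsilon$ lies in $\operatorname{ran}\Lambda$.

3) By part 1, the absolute values of the entries of $\Lambda^T\Lambda'$ form a doubly substochastic matrix. Birkhoff's theorem and the rearrangement inequality give (4). □

Inequality (4) is equivalent to $\|\hat\gamma-\hat\delta\|\le\|\Lambda\gamma-\Lambda'\delta\|$. So $\sigma$ is well defined and 1-Lipschitz. The atoms are exactly the vectors with $\sigma=e_1$.

**Lemma 2.**

1. *If $\Lambda\omega=\Lambda'\omega$, then $\Lambda=\Lambda'$ on the intersection of the mirrors through $\omega$. The empty intersection is $\mathbb R^r$.*
2. *For regular $\gamma$, we have $\|\Lambda-\Lambda'\|\le C_\gamma\|\Lambda\gamma-\Lambda'\gamma\|$, with $C_\gamma$ locally bounded.*

*Proof.* By (4), the bilinear form $D(\gamma,\delta)=\langle\gamma,\delta\rangle-\langle\Lambda\gamma,\Lambda'\delta\rangle$ is nonnegative on pairs from one chamber. Also $2D(\gamma,\gamma)=\|(\Lambda-\Lambda')\gamma\|^2$.

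Let $\delta$ be near $\omega$ and lie on all mirrors through $\omega$. Then $\delta/2$ and $\omega-\delta/2$ lie in one chamber. Expanding $D(\omega,\omega)$ gives
$$\|(\Lambda-\Lambda')\delta\|\le2\|(\Lambda-\Lambda')\omega\|.$$
Such $\delta$ span the intersection of these mirrors, which proves part 1. For part 2, take $\omega=\gamma$. One basis of such vectors $\delta$ then serves for all nearby $\gamma$. □

Define
$$L_x=\{y:\sigma(y)=\sigma(x)\},\qquad N_x=\bigcup\{\operatorname{ran}\Lambda:x\in\operatorname{ran}\Lambda\}.$$
A *tangent vector* at $x$ is a limit of $(y_n-x)/s_n$ with $y_n\in L_x$ and $s_n\downarrow0$.

**Lemma 3.**

1. *$N_x$ is a linear subspace. It consists of the vectors $v$ for which some $C>0$ satisfies*
$$\langle v,y-x\rangle\le C\|y-x\|^2\quad\text{for all }y\in L_x.\tag{5}$$
2. *Each limit point of $(\sigma(x+sh)-\sigma(x))/s$, as $s\downarrow0$, equals $\Lambda^Th$ for some $\Lambda$ with $x=\Lambda\sigma(x)$.*
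3. *The tangent vectors at $x$ are exactly the elements of $N_x^\perp$.*

*Proof.* 1) Since $L_x$ lies on a sphere centered at the origin, (5) says that $x$ maximizes $\langle x+\epsilon v,\cdot\rangle$ on $L_x$, where $\epsilon=1/(2C)$.

Suppose $x=\Lambda\gamma$ and $v=\Lambda\delta$. For small $\epsilon$, the vectors $\gamma$ and $\gamma+\epsilon\delta$ share a chamber, so (4) gives this maximality.

Conversely, (5) makes $x$ the only maximizer of $\langle z,\cdot\rangle$ on $L_x$, where $z=x+\epsilon v/2$. Write $z=\Lambda\sigma(z)$. By (4), $\Lambda\sigma(x)$ is a maximizer, so it equals $x$. Thus $x,v\in\operatorname{ran}\Lambda$.

Description (5) shows that $N_x$ is a convex cone, and its definition shows that $N_x=-N_x$. It is therefore a subspace. Applying (5) to $\pm v$ shows that tangent vectors are orthogonal to $N_x$.

2), 3) Given $s_n\downarrow0$, write $x+s_nh=\Lambda_n\sigma(x+s_nh)$. Pass to a subsequence on which $\Lambda_n\to\Lambda$ and the difference quotients converge to some $\eta$. Then $x=\Lambda\sigma(x)$, and
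$$\frac{\Lambda_n\sigma(x)-x}{s_n}\longrightarrow h-\Lambda\eta.$$
This limit is tangent, hence orthogonal to $\operatorname{ran}\Lambda$. So $\eta=\Lambda^Th$. If $h\perp N_x$, then $\eta=0$ and $h$ itself is tangent. □

Let $E^{\rm reg}$ be the open set on which $\sigma(x)$ is regular. By Lemma 2, each of its points has a unique frame $\Lambda(x)$ with $x=\Lambda(x)\sigma(x)$, and $\Lambda(\cdot)$ is locally Lipschitz. By Lemma 3,
$$\nabla\sigma_i(x)=\Lambda(x)e_i\quad\text{on }E^{\rm reg}.\tag{6}$$

### B. Root Spaces and Smoothness

For a root $\alpha$, choose $\omega\in\alpha^\perp$ on no other mirror, and set
$$E_\alpha(\Lambda)=N_{\Lambda\omega}\cap(\operatorname{ran}\Lambda)^\perp.$$
By Lemma 2, a full frame whose range contains $\Lambda\omega$ agrees with $\Lambda$ on $\alpha^\perp$ after a signed permutation. So the definition does not depend on $\omega$. Let $Q_\alpha(\Lambda)$ be the orthogonal projection onto $E_\alpha(\Lambda)$.

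**Lemma 4.**

1. *For a unit vector $v\in E_\alpha(\Lambda)$, define $\Lambda_t$ to equal $\Lambda$ on $\alpha^\perp$, with $\Lambda_t\alpha=\cos t\,\Lambda\alpha+\sin t\,v$. Then every $\Lambda_t$ is a full frame.*
2. *There is an orthogonal decomposition*
$$E=\operatorname{ran}\Lambda\oplus\bigoplus_\alpha E_\alpha(\Lambda),\tag{7}$$
*and each $Q_\alpha$ is continuous in $\Lambda$.*

*Proof.* 1) The vector $\xi=\cos t\,\Lambda\alpha+\sin t\,v$ lies in the subspace $N_{\Lambda\omega}$. It therefore lies in the range of a full frame $\Lambda'$ that agrees with $\Lambda$ on $\alpha^\perp$. It is a unit vector orthogonal to $\Lambda(\alpha^\perp)$, so $\xi=\pm\Lambda'\alpha$. Reflection in $\alpha^\perp$ is a signed permutation, and it corrects the sign if necessary.

2) *Orthogonality.* Let $\beta\ne\alpha$, and let $\omega'$ lie only on the mirror $\beta^\perp$. The curve $\Lambda_t\omega'$ stays in $L_{\Lambda\omega'}$ and has initial velocity $\langle\alpha,\omega'\rangle v\ne0$. By Lemma 3, $v\perp E_\beta(\Lambda)$.

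*Spanning for a dense set of frames.* By Rademacher's theorem, $\Lambda(\cdot)$ is differentiable almost everywhere on $E^{\rm reg}$. Fix such a point $x_0$, and put $\Lambda=\Lambda(x_0)$ and $\sigma_0=\sigma(x_0)$. Let $S(\gamma)$ be the derivative of $x\mapsto\Lambda(x)\gamma$ at $x_0$.

By (6), $S(\gamma)$ is a Hessian, so it is symmetric. It vanishes on $\operatorname{ran}\Lambda$, and hence preserves $V=(\operatorname{ran}\Lambda)^\perp$. Differentiating $x=\Lambda(x)\sigma(x)$ shows that $S(\sigma_0)$ is the identity on $V$. Lemma 2 then gives $\|v\|\le C\|S(\gamma)v\|$ on $V$ for each regular $\gamma$. Thus $S(\gamma)$ is invertible on $V$ whenever $\gamma$ is regular.

Choose a regular $\delta$ such that no point of the line $\sigma_0+\mathbb R\delta$ lies on two mirrors. Let $v\in V$ be an eigenvector of $S(\delta)$, with eigenvalue $\lambda\ne0$. Put $\omega=\sigma_0-\delta/\lambda$. Then $S(\omega)v=0$, so $\omega$ lies on exactly one mirror $\alpha^\perp$. We claim that $v\in E_\alpha(\Lambda)$.

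Take $\eta>0$ so small that $\gamma=\omega+\eta\delta$ shares a chamber with $\omega$. Put $x=\Lambda\gamma$ and $y=\Lambda\omega$. Then
$$x_s:=\Lambda(x_0+sv)\gamma=x+s\eta\lambda v+o(s),\qquad y_s:=\Lambda(x_0+sv)\omega=y+o(s).$$
By (4), $y_s$ maximizes $\langle x_s,\cdot\rangle$ on $L_y$, and $y$ maximizes $\langle x,\cdot\rangle$. Uniformly in $y'\in L_y$, therefore,
$$\langle x_s,y'-y\rangle\le\langle x_s,y_s-y\rangle\le\langle x_s-x,y_s-y\rangle=o(s^2).$$
Since $-x\in N_y$, we also have $\langle x,y'-y\rangle\ge-C\|y'-y\|^2$.

Let $h$ be tangent at $y$. Substitute $y'=y+s_nh+o(s_n)$ and $s=\kappa s_n$, and divide by $s_n^2$. In the limit,
$$\kappa\eta\lambda\langle v,h\rangle\le C\|h\|^2\quad\text{for every }\kappa\in\mathbb R.$$
Hence $v\perp h$, and Lemma 3 gives $v\in N_y$, as claimed. The eigenvectors of $S(\delta)$ span $V$, so (7) holds for $\Lambda(x_0)$. These frames are dense, because $\Lambda(\cdot)$ is continuous and onto.

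*All frames.* Suppose that $\Lambda_n\to\Lambda$ and that each $\Lambda_n$ satisfies (7). Pass to a subsequence on which all the subspaces $E_\alpha(\Lambda_n)$ converge. By compactness of the set of frames, their limits lie in the respective spaces $E_\alpha(\Lambda)$. The limits span $(\operatorname{ran}\Lambda)^\perp$, and the $E_\alpha(\Lambda)$ are mutually orthogonal. So every inclusion is an equality. This proves (7) for all frames. The same argument, now applied to any convergent sequence, proves continuity. □

**Lemma 5.** *The map $\sigma$ is smooth on $E^{\rm reg}$, where*
$$D_x(\Lambda(x)\delta)=\sum_\alpha\frac{\langle\alpha,\delta\rangle}{\langle\alpha,\sigma(x)\rangle}\,Q_\alpha(\Lambda(x)).\tag{8}$$
*Each connected component $M$ of a regular level set is isoparametric. If $f$ is a polynomial invariant under signed permutations, then $f\circ\sigma$ is a polynomial.*

*Proof.* The curve $\Lambda_t\sigma(x)$ from Lemma 4 has initial velocity $\langle\alpha,\sigma(x)\rangle v$, while $\Lambda_t\delta$ has initial velocity $\langle\alpha,\delta\rangle v$. Together with (7), this proves (8) at each point of differentiability.

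The numbers $m_\alpha=\dim E_\alpha$ are locally constant by Lemma 4. Taking traces in (8) gives
$$\Delta\sigma_i=\sum_\alpha m_\alpha\frac{\langle\alpha,e_i\rangle}{\langle\alpha,\sigma\rangle}$$
almost everywhere. This also holds in distributions, since $\nabla\sigma_i$ is locally Lipschitz. The right side is locally a smooth function of $\sigma$. Repeated use of interior Schauder regularity shows that $\sigma$ is smooth.

By (6), $M$ is a compact smooth manifold with normal space $\operatorname{ran}\Lambda(x)$. By (8), the normal fields $\Lambda(x)\delta$ are parallel and have constant principal curvatures. So $M$ is isoparametric. Its curvature normals are $-\Lambda(x)\alpha/\langle\alpha,\sigma(x)\rangle$ for the roots with $m_\alpha>0$.

Any $z\in E$ is normal to $M$ at a maximizer of $\langle z,\cdot\rangle$. Hence
$$E=\bigcup_{x\in M}\operatorname{ran}\Lambda(x).\tag{9}$$
The group $W$ consists of signed permutations, so $f$ is $W$-invariant. By (9), the polynomial extension in Fact 1 equals $f\circ\sigma$. □

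### C. Proof of Theorem 1

Examples 1–4 prove sufficiency. For necessity, fix $M$ as in Lemma 5 and write $a_i(x)=\Lambda(x)e_i$. The only atoms in the range of a full frame are its members and their negatives. So (9) gives
$$\mathcal A=\bigcup_{i=1}^r\pm a_i(M).$$

Let $R$ consist of the vectors $\pm\alpha$ with $m_\alpha>0$ on $M$. By Fact 1, $R$ is invariant under its own reflections. Join $i$ and $j$ if $R$ contains one of $(e_i\pm e_j)/\sqrt2$. Let $J$ be a connected component of this graph, of size $k$.

Change the signs of the coordinates along a spanning tree of $J$ so that all its edges correspond to differences. The associated transpositions generate all permutations of $J$. Thus $R$ contains every difference root supported on $J$. If it contains one sum root on $J$, it contains them all. If it contains some $e_i$ with $i\in J$, it contains every root on $J$. The roots on $J$ therefore have type $A_{k-1}$, $D_k$ or $B_k$.

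These roots span $\mathbb R^J$, except in type $A_{k-1}$, where the complement is the line through $\mathbf 1_J$. By the splitting in Fact 1, the sets $\mathcal A_J=\bigcup_{i\in J}\pm a_i(M)$ lie in mutually orthogonal subspaces. Each subspace is the sum of the corresponding $E_j$, together with one line of $E_0$ in type $A_{k-1}$. It remains to identify $\mathcal A_J$.

*Case $k=1$.* The dictionary is a unit sphere, possibly $S^0$. This is the first row of Table I with $k=1$.

*Case $k=2$, type $A_1$ or $D_2$.* The vectors $(a_1+a_2)/\sqrt2$ and $(a_1-a_2)/\sqrt2$ range independently over the unit spheres of two orthogonal subspaces. In type $A_1$ the first is constant, and including negatives turns it into $S^0$. So $\mathcal A_J$ is a product of spheres, which is the dual of a Clifford dictionary with $m=0$.

*Case $k=2$, type $B_2$.* The vectors $\pm e_1,\pm e_2$ lie on mirrors and are spaced at angles of $\pi/2$. So $\mathcal A_J$ is one focal manifold. By Fact 3, it is a Clifford dictionary, a real or complex skew-symmetric $5\times5$ dictionary, or the dual of one of these.

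*Case $k\ge3$.* By Fact 2, $\mathcal A_J=K\cdot\{\pm a_i\}$, where $K$ fixes the additional line in type $A_{k-1}$. The classification of restricted root systems [21, Ch. X] lists the simple real Lie algebras with Weyl group $A_{k-1}$, $B_k$ or $D_k$. After adjoining the line in type $A_{k-1}$, they are exactly those in Table I. Here the root systems $B_k$, $C_k$ and $BC_k$ share one Weyl group, and the algebras of type $A_3$ also occur as type $D_3$.

Finally, the mirrors determine the dictionary up to isometry:

- In type $A_{k-1}$, their symmetries are the permutations and their negatives. The map $-I$ on the traceless part accounts for the sign.
- In type $B_k$, and in type $D_k$ with $k\ne4$, their symmetries are signed permutations. These preserve $\{\pm a_i\}$.
- In type $D_4$ there are three choices of $\{\pm a_i\}$. The triality automorphisms of $\mathfrak{so}(4,4)$ and $\mathfrak{so}(8,\mathbb C)$ permute them.

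Hence $\mathcal A_J$ is isometric to a dictionary in Table I. □

### D. Proof of Theorem 2

Let $\operatorname{rk}x$ be the number of nonzero entries of $\sigma(x)$. We first show that it is subadditive. Suppose that $\operatorname{rk}x=k$, $\operatorname{rk}y=l$ and $j=k+l+1\le r$.

Let $F(z)$ be the $j$th elementary symmetric function of the $\sigma_i(z)^2$. By Lemma 5, $F(sx+ty)$ is a homogeneous polynomial of degree $2j$ in $(s,t)$. Since $\sigma$ is Lipschitz, it is divisible by $t^{2(j-k)}$ and by $s^{2(j-l)}$. These exponents sum to $2j+2$, so the polynomial vanishes. Thus $\operatorname{rk}(x+y)\le k+l$.

Next let $b$ be an atom. By Lemmas 1 and 3, the derivative of $t\mapsto\sigma(x+tb)$ has $l_1$-norm at most one wherever it exists. Hence $\|\sigma(x+tb)-\sigma(x)\|_1\le|t|$.

Now take any expansion $x=\sum_j\lambda_jb_j$ with $|\lambda_1|\ge|\lambda_2|\ge\cdots$. Its $k$th partial sum has rank at most $k$, so
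$$\sum_{i>k}\sigma_i(x)\le\sum_{j>k}|\lambda_j|\quad\text{for all }k\ge0.\tag{10}$$
For any nonnegative nonincreasing sequence $\mu$ and any $s>0$,
$$\sum_i\min(\mu_i,s)=\min_{k\ge0}\Big(ks+\sum_{i>k}\mu_i\Big).$$
So (10) gives $\sum g(\sigma_i(x))\le\sum g(|\lambda_j|)$ for $g=\min(\cdot,s)$. On a finite set of arguments, every cost agrees with a nonnegative combination of these functions. This proves part 1.

A combination $z$ of $k$ atoms has rank at most $k$, and $\|x-z\|\ge\|\sigma(x)-\sigma(z)\|$. This proves part 2. For part 3, every $z$ satisfies
$$\tfrac12\|x-z\|^2+G_g(z)\ge\sum_i\Big[\tfrac12(\sigma_i(x)-\sigma_i(z))^2+g(\sigma_i(z))\Big].$$
The right side is at least the sum of the scalar minima, and $z=\Lambda\delta$ attains that sum. □

### E. Proof of Theorem 3

By Theorems 1 and 2, condition 1 implies conditions 2 and 3. For the converses, call an orthonormal tuple of atoms *one-sided* if the sum of each subtuple has dual norm at most one. We first show that the expansions in conditions 2 and 3, written with positive coefficients, use one-sided tuples.

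Under condition 3, the $k$th residual is orthogonal to $a_1,\dots,a_k$. Subtracting consecutive residuals shows that the atoms are orthonormal.

Under either condition, let $w$ be the sum of $j$ atoms from the expansion of some $x$. A dual vector that certifies $\|x\|_{\mathcal A}$ equals one on each of these atoms. Hence $\|w\|_{\mathcal A}=j=\|w\|^2$. The expansion that the condition provides for $w$ has at most $j$ terms, since it uses the fewest possible atoms. Its coefficients have sum $j$ and sum of squares $j$. By Cauchy–Schwarz, there are $j$ of them and all equal one.

Under condition 3, the first coefficient of this expansion is $\|w\|_{\mathcal A}^*$. So $\|w\|_{\mathcal A}^*=1$.

Under condition 2, let $\sigma(x)$ list the coefficients of the expansion in nonincreasing order. Then
$$\sum_{i>k}\sigma_i(x)=\sup_{s>0}\big(G_{\min(\cdot,s)}(x)-ks\big).$$
Each gauge on the right is even, subadditive and at most $\|\cdot\|_{\mathcal A}$. So these tail sums are Lipschitz. For an atom $b$, the identity $\|w+\epsilon b\|^2=\sum_i\sigma_i(w+\epsilon b)^2$ therefore gives
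$$\sum_{i\le j}\sigma_i(w+\epsilon b)=j+\epsilon\langle w,b\rangle+O(\epsilon^2).$$
The left side is at most $\|w+\epsilon b\|_{\mathcal A}\le j+\epsilon$. Thus $\langle w,b\rangle\le1$, as required.

It remains to show that every one-sided tuple $(a_1,\dots,a_k)$ satisfies (3). We use induction on $k$, the case $k=1$ being clear. Put $v=\pm a_2\pm\dots\pm a_k$, so that $\|v\|_{\mathcal A}^*\le1$ by induction.

For $i\ge2$, the atom $a_1$ maximizes both $\langle a_1,\cdot\rangle$ and $\langle a_1+a_i,\cdot\rangle$ on $\mathcal A$. So each such $a_i$, and hence $v$, is normal to $\mathcal A$ at $a_1$. By the tubular neighborhood theorem, $a_1$ is the only nearest atom to $x=a_1+\epsilon v$ for small $\epsilon>0$.

Write $x=\sum_i\mu_ib_i$ with $(b_i)$ one-sided and $\mu_1\ge\mu_2\ge\dots>0$. Then $x/\mu_1$ is a convex combination of subtuple sums, so $\|x\|_{\mathcal A}^*=\mu_1=\langle x,b_1\rangle$. Hence $b_1=a_1$ and $\mu_1=1$. For $i\ge2$, we get $\mu_i=\epsilon\langle v,b_i\rangle\le\epsilon$. Therefore
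$$a_1+v=b_1+\sum_{i\ge2}(\mu_i/\epsilon)b_i$$
is a convex combination of subtuple sums, and its dual norm is at most one. This proves (3). The dictionary is spectral, and Theorem 1 applies. □

### F. Proof of Theorem 4

*Step 1: A quartic form.* By Lemma 5, $p(x)=\sum_i\sigma_i(x)^4$ is a quartic form. The atoms are the unit vectors with $p=1$, so it suffices to identify $p$. Let $T$ be its symmetric four-linear form, and define operators by $\langle T_{x,y}z,w\rangle=T(x,y,z,w)$.

Differentiating $\nabla p(\Lambda\gamma)=4\sum_i\gamma_i^3a_i$ by means of (8) gives, for $x=\Lambda\gamma$ with $\gamma=\hat\gamma$ regular,
$$3T_{x,x}=3\sum_i\gamma_i^2a_ia_i^T+\sum_\alpha\frac{\sum_i\alpha_i\gamma_i^3}{\langle\alpha,\gamma\rangle}Q_\alpha.$$
The quotient is $\gamma_i^2$ for $\alpha=e_i$. It is $\gamma_i^2\pm\gamma_i\gamma_j+\gamma_j^2$ for $\alpha=(e_i\mp e_j)/\sqrt2$. Comparing coefficients, we obtain
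$$\Pi_{a_i}:=3T_{a_i,a_i}-3a_ia_i^T=\sum_{\alpha:\,\alpha_i\ne0}Q_\alpha,\qquad 6T_{a_i,a_j}=Q_{(e_i-e_j)/\sqrt2}-Q_{(e_i+e_j)/\sqrt2}.$$
Thus $\Pi_a$ is an orthogonal projection for every atom $a$. Distinct members $a,b,c$ of a full frame satisfy
$$(6T_{a,b})^2=\Pi_a\Pi_b,\qquad\Pi_a\Pi_b\Pi_c=0.\tag{11}$$

Call orthogonal atoms $a,b$ *separated* if $\Pi_ab=0$. Lemmas 3 and 4 give $\ker\Pi_a\subseteq N_a$, so a separated pair belongs to a full frame. For such a pair, the same lemmas give $\ker\Pi_a\cap\ker\Pi_b\subseteq N_{2a+b}$. By Lemma 2, three pairwise separated atoms also belong to a full frame. So (11) applies to separated pairs and triples.

*Step 2: Finding the flattening.* The standard basis tensors are atoms. Invariance under sign changes shows that $T(a,b,c,e)=0$ for basis tensors unless their four indices pair up in every mode. Hence $\Pi_a$ is diagonal in this basis.

For distinct basis tensors, $3T(a,a,b,b)$ is therefore $0$ or $1$. In the first case they are separated. In the second we call them *adjacent*. By invariance under index permutations, the case depends only on the set of modes in which they differ. Call that set *separating* in the first case. No singleton is separating, since $(a+b)/\sqrt2$ is then an atom, contrary to (2).

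The identities (11) give two rules.

- **(R1)** No basis tensor is adjacent to three pairwise separated ones.
- **(R2)** If $v$ is adjacent to separated $a,b$, then $T_{a,b}v\ne0$. So $a,b,v$ cannot have three different indices in any mode.

In the following deductions, unlisted modes carry the index 1.

(a) *Supersets of separating sets are separating.* Suppose that $S$ is separating and $S\cup\{j\}$ is not. The three tensors with constant index $1$, $2$ or $3$ on $S$ are pairwise separated. All three are adjacent to the tensor with index 2 in mode $j$, contrary to (R1).

(b) *Minimal separating sets have size two.* If such a set $S$ had size at least three, the same three tensors would be adjacent to a tensor that takes all three indices on $S$.

Let $H$ be the graph on the modes whose edges are the separating pairs.

(c) *$H$ has no triangle.* On a triangle, $111$ would be adjacent to the pairwise separated tensors $211$, $121$ and $112$.

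(d) *Every mode outside an edge is joined to one of its ends.* Otherwise, listing the two ends first, $123$ would be adjacent to the separated tensors $111$ and $222$, contrary to (R2).

If $H$ has an edge, let $A$ and $B$ be the neighborhoods of its two ends. By (c) and (d), they partition the modes, and $H$ is complete bipartite with these parts. If $H$ has no edge, let $A$ contain all the modes and put $B=\emptyset$. In the resulting flattening, (a) and (b) show that distinct matrix units are adjacent exactly when they share a row or a column.

*Step 3: Rows and columns.* Let $V$ be the span of one row or column, and let $a\in V$ be a matrix unit. The space $V$ is the fixed space of a group of sign changes, and $T_{a,a}$ is positive definite on $V$.

Take $x\in V$ near $a$. Its leading atom $b$ is unique by Lemma 2 and is close to $a$. By uniqueness, the sign changes fix $b$, so $b\in V$. The vector $x-\sigma_1(x)b\in V$ is annihilated by $T_{b,b}$, which is still positive definite on $V$. So this vector is zero. Thus $p(x)=\|x\|^4$ on an open subset of $V$, and hence on all of $V$.

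*Step 4: The remaining coefficients.* We compare $p$ with $p_0(X)=\operatorname{tr}\big((XX^T)^2\big)$. By sign invariance, only the monomials $x_a^4$, the monomials $x_a^2x_b^2$, and products of four distinct entries can occur. The first two kinds have the same coefficients in $p$ and $p_0$, by Step 2. Four pairwise adjacent units lie in one row or column, so their product has coefficient zero in both, by Step 3.

Now suppose that $a,b$ are separated, and let $c,e$ be the other corners of their rectangle. By (11), $6T_{a,b}$ is a symmetric involution on $\operatorname{span}(c,e)$ and vanishes on its orthogonal complement. Its diagonal is zero by sign invariance. So the only remaining monomials are the rectangle products. Each has coefficient $4s$ with $s=\pm1$, and $p_0$ has $s=1$.

Fix a rectangle. Since every $n_i\ge3$, there is a third row such that any two of the three rows differ in the same set of modes. By permutation invariance, the three rectangles in this $3\times2$ block have the same sign $s$. Let $X$ equal one on the block and zero elsewhere. Then
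$$\|X\|^2=6,\qquad p(X)=6+18+12s.$$
Its two columns are multiples of atoms by Step 3, so $\|X\|_{\mathcal A}\le2\sqrt3$. Hölder's inequality for $\sigma(X)$ gives
$$216=\|X\|^6\le\|X\|_{\mathcal A}^2\,p(X)\le12(24+12s).$$
This forces $s=1$. Hence $p=p_0$, and the atoms are exactly the unit rank-one matrices of the flattening. □
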